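\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Tie}{\mathrm{Tie}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\rem}{\noindent\textbf{Remark:}\hspace{0.1in}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\hspace{0.1in}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Compressed Sensing with Very Sparse Gaussian Projections:\\ $K\log K/\log\log K$ Measurements in Two Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider exact recovery of a $K$-sparse real signal of length $N$ from a Gaussian design whose entries are kept independently with a small probability. Li and Zhang proved that one scan of their {\em tie estimator} succeeds with probability $1-\delta$ from $1.551eKL$ measurements, where $L=\log(K/\delta)$. We show that, in the same model, $(1+o(1))KL/\log\min\{L,K\}$ measurements suffice. At fixed confidence this is $(1+o(1))K\log K/\log\log K$. The decoder makes two scans and computes fewer ratios in total than the original one. For $L\le K$, the rate and the constant $1$ are optimal, over all densities, among decoders that locate the support by $e^{o(K)}$ polynomial equality tests on $o(N)$ coordinates each. For $N\ge K^3$, L1 decoding needs order $K\log K$ measurements at every density.\\

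\noindent At the original density $1/K$ we find the limiting success probability of two scans, and show that no decoder exceeds it when $N\ge K^3$. Finally, if the positions of the Gaussian entries may be designed, then $(3/2+\epsilon)K$ measurements suffice, with a bounded number of nonzeros per coordinate and nearly linear decoding time. This is below the $2K$ measurements of Prony's method and of sparse-graph codes.
\end{abstract}

\section{Introduction}

In {\em compressed sensing}~\cite{Donoho,CRT}, a signal $\bx\in\mathbb{R}^N$ with $K$ nonzero entries is to be reconstructed from $M$ linear measurements chosen in advance. Without noise, $K+1$ dense Gaussian measurements determine a given signal with probability one. The known efficient decoders for that design, such as L1 decoding, use order $K\log(N/K)$ measurements.

Li and Zhang~\cite{LZ} removed the dependence on $N$ by keeping each Gaussian entry only with probability $1/K$. Their main theorem gives exact recovery, with probability $1-\delta$ for $\delta\le0.05$, from
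\begin{align}\label{eq_LZ}
M\ \ge\ 1.551\,eKL\ \approx\ 4.22\,KL,\qquad L=\log(K/\delta),
\end{align}
measurements. This paper lowers the order of (\ref{eq_LZ}) within the same family of random matrices.

\subsection{Earlier Work on Sparse Designs}

For matrices with i.i.d.\ sparse entries, Omidiran and Wainwright~\cite{OW} analyzed the Lasso and Abdalla~\cite{Abdalla} analyzed L1 decoding with binary entries. Information-theoretic limits under noise are studied in~\cite{WWR,CG}. For the sparsified Gaussian design with $N\ge K^2$ and unrestricted real values, we know of no efficient decoder previously shown to succeed with $o(K\log K)$ measurements.

Accepting a value because it appears twice goes back to verification decoding~\cite{LM} and Sudocodes~\cite{Sudo}. When the positions of the nonzeros are designed, such decoders need only $O(K)$ measurements. Zhang and Pfister~\cite{ZP} obtained $3K$ with regular graphs, and Kudekar and Pfister~\cite{KP} studied spatially coupled graphs. With structured nonzero values, decoding in $O(K)$ time is possible~\cite{SHOFA}, and $2(1+\epsilon)K$ measurements suffice for it~\cite{LYPPR}. Prony's classical method uses $2K$. Smaller counts are known under further assumptions, for example a limiting distribution of the entries at linear sparsity~\cite{DJM}, or arithmetic structure in the values~\cite{GKZ}. Our recovery guarantees assume nothing about the nonzero values.

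\subsection{The Measurement Model}

As in~\cite{LZ}, we observe
\begin{align}\label{eq_model}
\by=\sum_{i=1}^N x_i\ba_i,\qquad \ba_i=(s_{ij}r_{ij})_{j\le M},\qquad s_{ij}\sim N(0,1),\quad r_{ij}\sim\mathrm{Bernoulli}(\gamma),
\end{align}
with all $s_{ij}$ and $r_{ij}$ independent. We call $r=(r_{ij})$ the {\em pattern} and $\gamma$ the {\em density}, and say that $j$ {\em measures} $i$ if $r_{ij}=1$. Write $[N]=\{1,\dots,N\}$. Let $T$ be the support of $\bx$, with $|T|=K$, and let $T_j=\{i\in T: r_{ij}=1\}$. Logarithms are natural and limits are as $K\to\infty$. As in the main theorem of~\cite{LZ}, arithmetic is exact and there is no noise.

Recovery guarantees hold for each fixed signal. Most lower bounds use the {\em random signal}, which has a uniform support and i.i.d.\ $N(0,1)$ nonzero values, independent of the design. By averaging, they also apply to the worst fixed signal.

\subsection{The Two-Scan Tie Estimator}

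For $\bv\in\mathbb{R}^M$, one scan of the tie estimator returns a vector $\Tie(\bv)\in\mathbb{R}^N$. Its $i$-th entry is a nonzero number that occurs at least twice among the ratios $v_j/s_{ij}$ with $r_{ij}=1$, and is $0$ if there is no such number. We use
\begin{align}\label{eq_two}
\bx^{(1)}=\Tie(\by),\qquad \hat\bx=\bx^{(1)}+\Tie\Big(\by-\sum_i x_i^{(1)}\ba_i\Big).
\end{align}
Rescanning the residual is recommended in~\cite{LZ} without analysis. A related iteration is analyzed in~\cite{LZ0} under the assumption that every round has fresh measurements. In (\ref{eq_two}) both scans use the same measurements.

A single scan needs, for every $i\in T$, a measurement with $T_j=\{i\}$. This is a coupon collector problem and costs order $K\log K$ at any density. With two scans, the first only has to find most of the support, so the matrix can be denser. We take $\gamma K$ slightly below $\log L$. The first scan then leaves $o(1/\gamma)$ nonzero coordinates, and these seldom share a measurement. It remains to measure each of them twice, which requires $\gamma M\approx L$. Theorem~\ref{thm_main}, our main result, makes this precise and gives
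\begin{align}\label{eq_new}
M=(1+o(1))\,\frac{KL}{\log L}\qquad (L\le K).
\end{align}

\subsection{Limits on Further Improvement}

We prove three converse results. Theorem~\ref{thm_low} shows that two scans are asymptotically optimal among all decoders when $1\le\gamma K\le(1-\epsilon)\log\log K$ and $N\ge K^3$. At higher densities the obstacle is computational. Theorem~\ref{thm_alg} shows that going below (\ref{eq_new}) takes exponentially many tests for a broad class of algebraic decoders. Theorem~\ref{thm_L1} shows that L1 decoding, which lies outside that class, needs order $K\log K$ measurements when $N\ge K^3$.

\subsection{The Block Tie Estimator}

In Section~\ref{sec_block} we keep the independent Gaussian values but design the pattern. Measurements are grouped in blocks of three, and ties are sought between directions instead of ratios. One tie then reveals two coordinates. Together with a theorem of Walzer~\cite{Walzer} on spatial coupling, this gives $(3/2+\epsilon)K$ measurements in nearly linear time. Larger blocks give $(1+\epsilon)K$ in polynomial time.

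\section{Analysis of the Two-Scan Tie Estimator}

For $W\subseteq T$, say that measurement $j$ {\em isolates} $i$ in $W$ if $T_j\cap W=\{i\}$.

\subsection{False Ties}

The first lemma is the observation of~\cite{LZ} that false ties do not occur, stated for all possible residuals at once.

\begin{lemma}\label{lem_tie}
With probability one, the following holds for all $W\subseteq T$ and all $i$. The $i$-th entry of $\Tie(\sum_{t\in W}x_t\ba_t)$ is $x_i$ if at least two measurements isolate $i$ in $W$, and is $0$ otherwise.
\end{lemma}

\pf{Lemma~\ref{lem_tie}} Fix the pattern, $W$, $i$, and a measurement $j$ with $r_{ij}=1$. If $T_j\cap W$ contains some $t\ne i$, then the $j$-th ratio is a nonconstant affine function of $s_{tj}$. This variable enters no other ratio of coordinate $i$, so almost surely the $j$-th ratio is not part of a tie. If $T_j\cap W=\{i\}$ the ratio is $x_i$, and if $T_j\cap W=\emptyset$ it is $0$. There are finitely many choices of $(W,i,j)$. \done

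\subsection{The Failure Probability}

Let $\mathcal{E}$ be the event that every $i\in T$ is measured at least twice, and put
\begin{align}\label{eq_b}
b(p)=\PP(\Bin(M,p)\le1)=(1-p)^{M-1}\big(1+(M-1)p\big).
\end{align}

\begin{lemma}\label{lem_fail}
For an integer $1\le m\le K$, let
\[
\mu=M\gamma(1-\gamma)^{K-1},\qquad p_m=\gamma(1-\gamma)^{m-1},\qquad \alpha_m=\Big(\frac{2eK}{m}\,e^{-\mu/2}\Big)^m .
\]
Then
\begin{align}
\PP(\hat\bx\ne\bx,\ \mathcal{E})&\le\alpha_m+K\big(b(p_m)-b(\gamma)\big),\label{eq_fail1}\\
\PP(\hat\bx\ne\bx)&\le\alpha_m+Kb(p_m).\label{eq_fail2}
\end{align}
\end{lemma}

\rem The bound is already useful at moderate sizes. For $K=1000$, $\gamma=0.0014$, $M=16000$ and $m=400$, the right side of (\ref{eq_fail2}) is below $0.04$. With $\delta=0.05$, (\ref{eq_LZ}) asks for more than $41000$ measurements.

\pf{Lemma~\ref{lem_fail}} Let $W$ be the set of $t\in T$ for which at most one $j$ has $T_j=\{t\}$. By Lemma~\ref{lem_tie}, the residual after the first scan is $\sum_{t\in W}x_t\ba_t$. Hence $\hat\bx=\bx$ provided every $i\in W$ is isolated twice in $W$.

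For an $m$-element set $B\subseteq T$, let $Z_B$ count the $j$ such that $T_j=\{t\}$ for some $t\in B$. It is binomial with mean $m\mu$, so
\[
\PP(Z_B\le m)\le2^m\,E\,2^{-Z_B}\le2^me^{-m\mu/2}.
\]
If $B\subseteq W$ then $Z_B\le m$. A union bound over at most $(eK/m)^m$ sets gives $\PP(|W|\ge m)\le\alpha_m$.

Now fix $i\in T$ and let $R=\{j:r_{ij}=1\}$. Condition on $R$ and on the sets $T_j$ for $j\notin R$. This determines $W'=W\setminus\{i\}$, because a measurement with $T_j=\{t\}$ and $t\neq i$ lies outside $R$. The variables $r_{tj}$ with $t\ne i$ and $j\in R$ are still independent Bernoulli$(\gamma)$. Therefore the number $Y_i$ of $j\in R$ with $T_j\cap W'=\emptyset$ is conditionally $\Bin(|R|,(1-\gamma)^{|W'|})$. Since $|R|\sim\Bin(M,\gamma)$,
\begin{align*}
\PP\big(Y_i\le1,\ |W'|\le m-1,\ |R|\ge2\big)
&\le E\Big[1\{|R|\ge2\}\,\PP\big(\Bin(|R|,(1-\gamma)^{m-1})\le1\ \big|\ R\big)\Big]\\
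&=b(p_m)-b(\gamma).
\end{align*}
If $\mathcal{E}$ holds, $|W|<m$ and $\hat\bx\ne\bx$, then the event on the left occurs for some $i\in T$. This proves (\ref{eq_fail1}). Adding $\PP(\mathcal{E}^c)\le Kb(\gamma)$ gives (\ref{eq_fail2}). \done

\subsection{The Complexity Bound}

\begin{theorem}\label{thm_main}
For every $\epsilon\in(0,1)$ there is $K_0$ such that the following holds for all $N\ge K\ge K_0$ and all $\delta\in(0,1)$. Let $L=\log(K/\delta)$ and $\Lambda=\log\min\{L,K\}$. In model (\ref{eq_model}), take
\[
\gamma=\Big(1-\frac\epsilon4\Big)\frac{\Lambda}{K},\qquad M\ \ge\ (1+\epsilon)\,\frac{KL}{\Lambda}.
\]
Then, for each $K$-sparse $\bx$, the estimator (\ref{eq_two}) equals $\bx$ with probability at least $1-\delta$.
\end{theorem}

\rem At the smallest such $M$, a coordinate has on average $\gamma M\le(1+\epsilon)L+1$ nonzero entries. For small $\epsilon$ the two scans thus compute about $2NL$ ratios, against $4.22NL$ for one scan at (\ref{eq_LZ}). With sorting, the expected decoding cost is $O(NL\log L)$.

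\pf{Theorem~\ref{thm_main}} We have $L\ge\log K$ and $\log\log K\le\Lambda\le\log K$, so all estimates below are uniform in $\delta$. Note that $\gamma M\ge(1+\epsilon/2)L$. Apply (\ref{eq_fail2}) with $m=\lceil\epsilon/(8\gamma)\rceil$, which is at most $K$ for large $K$.

Since $(1-\gamma)^{m-1}\ge1-\epsilon/8$, for large $K$ we have
\[
\nu:=(M-1)p_m\ \ge\ (1+\epsilon/2)(1-\epsilon/8)L-1\ \ge\ (1+\epsilon/4)L.
\]
By (\ref{eq_b}), $b(p_m)\le(1+\nu)e^{-\nu}$, and this function decreases in $\nu$. Hence
\[
Kb(p_m)\le\delta\,(1+2L)e^{-\epsilon L/4}\le\delta/2 .
\]

Next, $K\gamma^2\to0$, so $(1-\gamma)^{K-1}\ge e^{-\gamma K}/2$ for large $K$. As $Le^{-\Lambda}=\max\{1,L/K\}$,
\begin{align}\label{eq_mu}
\mu\ \ge\ \tfrac12\max\{1,L/K\}\,e^{\epsilon\Lambda/4}.
\end{align}
On the other hand, $K/m\le8\Lambda/\epsilon$ and $\log(2/\delta)\le L$, so
\begin{align}\label{eq_need}
\log\frac{2eK}{m}+\frac1m\log\frac2\delta\ \le\ \log\frac{16e\Lambda}{\epsilon}+\frac{8\Lambda}{\epsilon}\cdot\frac LK .
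\end{align}
Once $\Lambda$ is large in terms of $\epsilon$, (\ref{eq_mu}) shows that $\mu/2$ exceeds the right side of (\ref{eq_need}). This gives $\alpha_m\le\delta/2$. \done

\section{Analysis of the Two-Scan Tie Estimator at Low Densities}

Up to the density used in Theorem~\ref{thm_main} for fixed $\delta$, the only obstacle to recovery is a nonzero coordinate that has not been measured twice.

\begin{theorem}\label{thm_low}
Fix $\epsilon\in(0,1)$ and $c\in\mathbb{R}$. Suppose that
\[
1\le\gamma K\le(1-\epsilon)\log\log K,\qquad \gamma M=\log K+\log\log K+c+o(1).
\]
Then $\PP(\hat\bx=\bx)\to\exp(-e^{-c})$ for each $K$-sparse signal. If $N\ge K^3$, then every decoder, whatever its running time, recovers the random signal with probability at most $\exp(-e^{-c})+o(1)$.
\end{theorem}

\rem At the density $\gamma=1/K$ of~\cite{LZ}, with $\delta$ fixed and $N\ge K^3$, the optimal number of measurements is therefore
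\[
K\Big(\log K+\log\log K-\log\log\frac1{1-\delta}+o(1)\Big).
\]
So the constant $1.551e$ becomes $1$ even if the density is left unchanged. The limit law is the classical one for collecting every coupon twice~\cite{ER}.

\pf{Theorem~\ref{thm_low}} Take $m=\lceil K/\log^2K\rceil$. Since $\mu\ge\frac12(\log K)^\epsilon$ for large $K$, we have $\alpha_m\to0$. Also $Mp_m=M\gamma+o(1)$ and $M\gamma^2\to0$. By (\ref{eq_b}), both $b(p_m)$ and $b(\gamma)$ equal $(1+o(1))e^{-c}/K$. Thus (\ref{eq_fail1}) tends to zero, and $\PP(\mathcal{E})=(1-b(\gamma))^K\to\exp(-e^{-c})$. The estimator fails outside $\mathcal{E}$, so the first claim follows.

For the second claim we show that any decoder has probability $o(1)$ of succeeding while $\mathcal{E}$ fails. If a nonzero coordinate is never measured, its value is independent of the data, and the decoder fails almost surely. It remains to treat the event that some nonzero coordinate is measured exactly once.

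List $T$ in uniformly random order as $i_1,\dots,i_K$. Let $k$ be the first index such that $i_k$ is measured exactly once, say by $j$. Let $C$ be the set of coordinates outside $\{i_l:l\ne k\}$ that are measured by $j$ and by no other measurement. Given $T$ and its pattern, $|C|-1$ is binomial with mean
\[
(N-K)\gamma(1-\gamma)^{M-1}\ \ge\ (1+o(1))\,e^{-c}K/\log K .
\]
So $|C|\to\infty$ in probability.

Reveal to the decoder $r$, $s$, $k$, $j$ and all pairs $(i_l,x_{i_l})$ with $l\neq k$. Given these, $i_k$ is uniform on $C$, and the only further information in $\by$ is $v=x_{i_k}s_{i_kj}$. If $i_k=i$, then $v$ has density $f_i(v)=\varphi(v/s_{ij})/|s_{ij}|$, where $\varphi$ is the standard normal density.

Fix $H>1$. When $1/H\le|s_{ij}|\le H$ we have $f_i(v)\le H\varphi(v/H)$. For any rule that guesses $i_k$ from $v$, the conditional probability that the guess is right and $1/H\le|s_{i_kj}|\le H$ is therefore at most
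\[
\frac1{|C|}\int H\varphi(v/H)\,dv=\frac{H^2}{|C|}.
\]
The variable $s_{i_kj}$ is standard normal. Letting $K\to\infty$ and then $H\to\infty$ shows that $i_k$ is identified with probability $o(1)$. \done

\section{Analysis of Algebraic Decoders}

A {\em test of width $w$} consists of a set $A\subseteq[N]$ with $|A|\le w$ and a real polynomial $P$, of any degree, in $y_1,\dots,y_M$ and the $s_{ij}$ with $i\in A$. Its outcome tells whether $P$ vanishes on the actual data. An {\em algebraic decoder} knows $K$ and the whole pattern $r$, and may use randomness and unlimited computation. It chooses tests adaptively and, from $r$ and the outcomes, selects a set $\hat T$ of $K$ coordinates. It may then use all the data to produce an estimate supported on $\hat T$.

The estimator (\ref{eq_two}) fits this description. A tie in the first scan is the equation $y_js_{ij'}-y_{j'}s_{ij}=0$. After clearing denominators, a tie in the second scan is a test of width $K+1$. In all, $O(NM^2)$ tests suffice. The class also allows further scans, zero detection, and tests of whether a part of $\by$ lies in the span of the corresponding parts of $w$ chosen vectors $\ba_i$. Exhaustive search is algebraic too, and it succeeds with $\gamma=1$ and $M=K+1$. A lower bound must therefore limit the number of tests.

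\subsection{Predicting the Outcome of a Test}

For $U\subseteq[N]$ and $J\subseteq[M]$, define the {\em $(U,J)$-prediction} of a test as follows. In $P$, substitute $y_j=\sum_{i\in U}x_ir_{ij}s_{ij}$ for each $j\in J$. Regard the $x_i$, the $s_{ij}$ and the remaining $y_j$ as indeterminates, and predict that $P$ vanishes if the result is the zero polynomial. The prediction depends only on the test and on $(r,U,J)$. For $U\subseteq T$, write $J(U)=\{j:T_j\subseteq U\}$.

\begin{lemma}\label{lem_pred}
Take the random signal and condition on $T$ and $r$. Let $U$ maximize $|J(U)|-|U|$ among the subsets of $T$ of size at most $h$. Then any fixed test $(A,P)$ with $|U|+|A\cap T|\le h$ almost surely agrees with its $(U,J(U))$-prediction.
\end{lemma}

\rem Answering equality tests with indeterminates is the method of generic-group lower bounds~\cite{Shoup}. Here the data do satisfy many short relations, such as ties. The lemma shows that one set $U$ accounts for all of them.

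\pf{Lemma~\ref{lem_pred}} Let $B=(A\cap T)\setminus U$ and $J'=J(U\cup B)\setminus J(U)$. For $R\subseteq J'$, put $B_R=\bigcup_{j\in R}T_j\setminus U$, a subset of $B$. Then $|J(U\cup B_R)|\ge|J(U)|+|R|$ and $|U\cup B_R|\le h$. The maximality of $U$ gives $|R|\le|B_R|$. By Hall's theorem, the measurements $j\in J'$ can be matched to distinct coordinates in $B\cap T_j$. Thus the matrix $(s_{ij}r_{ij})_{i\in B,\,j\in J'}$ has a minor of order $|J'|$ that is a nonzero polynomial in the $s_{ij}$, and almost surely it has rank $|J'|$.

We claim that the random vector
\begin{align}\label{eq_vec}
\Big((x_i)_{i\in U},\ (s_{ij})_{i\in A\cup U,\,j\le M},\ (y_j)_{j\notin J(U)}\Big)
\end{align}
has a density. Its first two groups are independent Gaussians. Given them, $(y_j)_{j\in J'}$ is a surjective affine function of $(x_i)_{i\in B}$, so it has a density. Now condition also on all of $\bx$. For each $j\notin J(U\cup B)$, the set $T_j$ contains a coordinate outside $A\cup U$. These $y_j$ are therefore independent nondegenerate Gaussians. This proves the claim.

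The substitution defining the prediction is valid for the actual data. So the value of $P$ is the substituted polynomial evaluated at (\ref{eq_vec}). A nonzero polynomial vanishes only on a set of Lebesgue measure zero. \done

\subsection{The Lower Bound}

\begin{theorem}\label{thm_alg}
For every $\epsilon\in(0,1/5)$ there is $K_0$ such that the following holds. Let $K\ge K_0$, $N\ge K/\epsilon$, $Ke^{-K}\le\delta\le1/2$ and $\gamma\in[0,1]$, and suppose that
\[
M\ \le\ (1-5\epsilon)\,\frac{KL}{\log L},\qquad L=\log(K/\delta).
\]
Then every algebraic decoder making at most $\exp(\epsilon^2K/4)$ tests of width $\epsilon N$ fails on the random signal with probability greater than $\delta$.
\end{theorem}

\rem If $N/K\to\infty$ and $\log N=o(K)$, the two-scan estimator obeys these limits on the tests. Theorems~\ref{thm_main} and~\ref{thm_alg} then identify (\ref{eq_new}) as the sharp threshold for this class. The theorem does not cover decoders that rely on the magnitudes of the data, such as L1 decoding, greedy pursuit or lattice reduction.

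\pf{Theorem~\ref{thm_alg}} We have $\log K\le L\le K$. Since a decoder can ignore measurements, assume $M=\lfloor(1-5\epsilon)KL/\log L\rfloor$. By conditioning on its random choices, assume the decoder is deterministic. Let $Q$ be the number of tests.

\medskip\noindent{\em Case 1: $\gamma M\le(1-\epsilon)L$.} Here $\gamma=O(\log K/K)$, so for large $K$
\[
(1-\gamma)^M\ge e^{-(1-\epsilon/2)L}\ge2\delta/K .
\]
With probability at least $1-e^{-2\delta}>\delta$, some nonzero coordinate is never measured. On this event every decoder fails almost surely.

\medskip\noindent{\em Case 2: $\gamma M>(1-\epsilon)L$.} We first show that the set $U$ of Lemma~\ref{lem_pred} is small. In this case
\[
(1-3\epsilon)\gamma K\ \ge\ \frac{(1-3\epsilon)(1-\epsilon)}{1-5\epsilon}\log L\ \ge\ (1+\epsilon)\log L .
\]
Given $T$ and a set $U\subseteq T$ with $|U|\le3\epsilon K$, the variable $|J(U)|$ is binomial with mean $M(1-\gamma)^{K-|U|}\le KL^{-\epsilon}$. Put $m=\lceil2eKL^{-\epsilon/2}\rceil$. For large $K$ we have $\sqrt K\le m\le\epsilon K/2$. For $m\le u\le3\epsilon K$, the probability that some $U\subseteq T$ of size $u$ has $|J(U)|\ge u$ is at most
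\[
\Big(\frac{eK}u\Big)^u\Big(\frac{eKL^{-\epsilon}}u\Big)^u\le4^{-u}.
\]
Hence, except with probability $2\cdot4^{-m}$,
\begin{align}\label{eq_good}
|J(U)|<|U|\quad\text{for all }U\subseteq T\text{ with }m\le|U|\le3\epsilon K .
\end{align}
Assume (\ref{eq_good}), and let $U_*$ be a maximizer in Lemma~\ref{lem_pred} with $h=3\epsilon K$. Comparison with the empty set gives $|J(U_*)|\ge|U_*|$, so $|U_*|<m$. Applying (\ref{eq_good}) to an $m$-element superset of $U_*$ in $T$ gives $|J(U_*)|<m$.

Next we simulate the decoder. For any $(r,U,J)$, run it with each outcome replaced by its $(U,J)$-prediction. Let $\mathcal{A}(r,U,J)$ consist of the sets $A$ tested in this run and the final set $\hat T$. This family has at most $Q+1$ members, each of size at most $\epsilon N$, and its definition does not involve $T$.

Suppose every member of $\mathcal{A}(r,U_*,J(U_*))$ meets $T$ in at most $2\epsilon K$ coordinates. Given $T$ and $r$, the simulated run is a fixed finite sequence of tests. By Lemma~\ref{lem_pred} and induction on the tests, the real run almost surely coincides with it. Then $|\hat T\cap T|\le2\epsilon K$ and the decoder fails. So, under (\ref{eq_good}), success almost surely implies
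\begin{align}\label{eq_lucky}
|A\cap T|>2\epsilon K\ \text{ for some }U\subseteq T,\ J\subseteq[M],\ A\in\mathcal{A}(r,U,J),\ \text{ with }|U|,|J|<m .
\end{align}

Finally we bound the probability of (\ref{eq_lucky}). List $T$ in uniformly random order as $i_1,\dots,i_K$; this list is independent of $r$. Fix $I\subseteq[K]$ and $J\subseteq[M]$ of size less than $m$. Condition on $r$ and on $(i_k)_{k\in I}$, and let $U=\{i_k:k\in I\}$. The family $\mathcal{A}(r,U,J)$ is now fixed, while $T\setminus U$ is a uniform sample without replacement from $[N]\setminus U$. For a member $A$, the mean of $|A\cap(T\setminus U)|$ is at most
\[
\epsilon N\,\frac{K-|I|}{N-|I|}\le\epsilon K .
\]
If $|A\cap T|>2\epsilon K$, this count exceeds its mean by at least $\epsilon K/2$. Hoeffding's inequality~\cite{Hoeffding} bounds the probability of an excess $t$, in at most $K$ draws without replacement, by $e^{-2t^2/K}$. Here that is $e^{-\epsilon^2K/2}$.

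Since $M/m\le L^2$, the number of pairs $(I,J)$ is at most
\[
(eK/m)^m(eM/m)^m=\exp\big(O(KL^{-\epsilon/2}\log L)\big)=e^{o(K)} .
\]
The success probability is thus at most $2\cdot4^{-m}+(Q+1)e^{-\epsilon^2K/2+o(K)}$. This tends to zero uniformly in $N$, $\gamma$ and $\delta$, and so is below $1/2$ for large $K$. \done

\section{Analysis of L1 Decoding on Ternary Signals}

The experiments in~\cite{LZ} compare the iterated estimator with L1 decoding on signals with entries in $\{-1,0,1\}$, and find similar accuracy. For long signals, Theorem~\ref{thm_main} and the next result separate the two methods by an unbounded factor.

\begin{theorem}\label{thm_L1}
Let $N\ge K^3$ and $M=o(K\log K)$, and let $\gamma$ be arbitrary. If $\bx\in\{-1,0,1\}^N$ has $K$ nonzero entries, then with probability $1-o(1)$ some vector of smaller L1 norm gives the same measurements.
\end{theorem}

\rem The proof is a standard use of the fact that a random polytope contains a large ball; see, for example,~\cite{LPRT}. We use the $\varepsilon$-net theorem~\cite{BEHW} in the following form. There is an absolute constant $C$ such that, for $p\le1/2$, a sample of at least $Cp^{-1}M\log(1/p)$ independent points from a distribution on $\mathbb{R}^M$ meets every closed halfspace of mass at least $p$, with probability at least $1-p$.

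\pf{Theorem~\ref{thm_L1}} We may assume $M\ge2$. If $\gamma\le1/M$, each nonzero coordinate is unmeasured with probability at least $1/4$, independently. Setting such a coordinate to zero lowers the norm.

Let $\gamma>1/M$ and $\tau=\sqrt{\gamma\log K/2}$. For a unit vector $\bv$, the conditional variance of $\langle\bv,\ba_i\rangle$ given $r$ is $V=\sum_jr_{ij}v_j^2$. It lies in $[0,1]$ and has mean $\gamma$, so $\PP(V\ge\gamma/2)\ge\gamma/2$. For large $K$,
\[
\PP(\langle\bv,\ba_i\rangle\ge\tau)\ \ge\ \frac\gamma2\,\PP\big(N(0,1)\ge\sqrt{\log K}\big)\ \ge\ K^{-7/4}.
\]
Apply the $\varepsilon$-net theorem with $p=K^{-7/4}$. With probability $1-o(1)$ we have $\max_i\langle\bv,\ba_i\rangle\ge\tau$ for every unit $\bv$, so the convex hull of the $\ba_i$ contains the centered ball of radius $\tau$. Then $\by$ has a representation of L1 norm at most $\|\by\|_2/\tau$. Since $E\|\by\|_2^2/\tau^2=2KM/\log K=o(K^2)$, Markov's inequality shows that this is below $K=\|\bx\|_1$ with probability $1-o(1)$. \done

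\section{Analysis of the Block Tie Estimator}\label{sec_block}

In this section the $s_{ij}$ remain independent Gaussians, but the pattern is designed. Fix an integer $w\ge2$ and divide the measurements into $n$ blocks of size $w+1$. Each coordinate chooses a few blocks and is measured by all their measurements.

\subsection{Decoding One Block}

Consider one block. Let $C$ be the set of coordinates that chose it, and let $\bg_i\in\mathbb{R}^{w+1}$ hold the entries of coordinate $i\in C$ in the block.

\begin{lemma}\label{lem_block}
With probability one, the following holds for every $W\subseteq T\cap C$. From $\bv=\sum_{i\in W}x_i\bg_i$ one can decide whether $|W|\le w$, and if so find $W$ and its values, in $O(1+|C|^{w-1}\log(2+|C|))$ operations.
\end{lemma}

\pf{Lemma~\ref{lem_block}} Almost surely, any $w+1$ or fewer of the $\bg_i$ are linearly independent. Let $A\subseteq C$ with $|A|\le w$. If some $t\in W$ lies outside $A$, then $\bv$ has a density on $\mathbb{R}^{w+1}$ given $(\bg_i)_{i\in A}$. So almost surely, for all $A$ and $W$, we have $\bv\in\mathrm{span}(\bg_i:i\in A)$ exactly when $W\subseteq A$. It suffices to find a smallest such $A$ and solve for the coefficients.

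Try the sizes $u=0,1,\dots,w$ in order. Sizes $0$ and $1$ are checked directly. For $u\ge2$, run through all $(u-2)$-element sets $A'\subseteq C$. Project the other $\bg_i$ onto the orthogonal complement of $\bv$ and $(\bg_t)_{t\in A'}$. Because smaller sizes have been excluded, $\bv$ and $(\bg_t)_{t\in A'}$ are independent and all the projections are nonzero. The projections of $\bg_i$ and $\bg_{i'}$ are then parallel exactly when $\bv$ lies in the span of the vectors indexed by $A'\cup\{i,i'\}$. Divide each projection by its first nonzero entry, sort lexicographically, and look for a tie. \done

\subsection{The Complexity Bound}

A hypergraph is {\em $w$-peelable} if every subhypergraph has a vertex of degree at most $w$. It is {\em $w$-orientable} if each edge can be assigned to one of its vertices so that no vertex receives more than $w$ edges. Let $c^*_{k,w}$ be the supremum of the $c$ for which $\lfloor cn\rfloor$ independent uniform $k$-edges on $n$ vertices are $w$-orientable with probability $1-o(1)$. We use the following result of Walzer~\cite[Theorem 1.1 and Definition 1.1]{Walzer}.

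\begin{quote}
Fix $k\ge3$, $w\ge1$ and $c<c^*_{k,w}$. For each $n$ there is a distribution on subsets of $[n]$ of size at most $k$ such that $\lfloor cn\rfloor$ independent samples form a $w$-peelable hypergraph with probability $1-o(1)$. A sample contains any given vertex with probability $O(1/n)$.
\end{quote}

\begin{theorem}\label{thm_block}
Fix $w\ge2$ and $\epsilon>0$. For all large $K$ and all $N\ge K$, there is a random pattern with $O_{w,\epsilon}(1)$ nonzeros per coordinate and
\[
M\le\Big(1+\frac1w+\epsilon\Big)K
\]
such that each $K$-sparse signal is recovered exactly with probability $1-o(1)$. The expected number of operations is $O_{w,\epsilon}\big(K(N/K)^{w-1}\log(2N/K)\big)$.
\end{theorem}

\rem For $w=2$ this is $(3/2+\epsilon)K$ measurements and $O(N\log(2N/K))$ operations. The decoder of~\cite{LYPPR} is faster, but uses $2(1+\epsilon)K$ measurements and structured values.

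\pf{Theorem~\ref{thm_block}} We first check the known fact that $c^*_{k,w}\to w$ as $k\to\infty$. Let $c<w$. By Hall's theorem, orientability fails only if some $u<cn/w$ vertices contain more than $wu$ edges. For a given $u$ this has probability at most
\[
\binom nu\binom{wn}{wu}\Big(\frac un\Big)^{kwu}\le\Big[e^{w+1}\Big(\frac un\Big)^{kw-w-1}\Big]^u .
\]
Since $u/n<c/w<1$, the bracket is at most $u/(2n)$ once $k$ is large. The sum over $u$ is then $o(1)$.

Choose $c<w$ with $(w+1)/c<1+1/w+\epsilon$, and then $k\geq 3$ with $c<c^*_{k,w}$. Take $n=\lceil K/c\rceil$ blocks, and let the coordinates choose their sets of blocks independently from Walzer's distribution. Then $M=(w+1)n$ obeys the stated bound. With probability $1-o(1)$, the choices of the $K$ nonzero coordinates form a $w$-peelable hypergraph.

The decoder applies Lemma~\ref{lem_block} to every block. Whenever it finds a coordinate, it subtracts that coordinate from all its blocks and queues them for another examination. While nonzero coordinates remain, peelability provides a block containing between $1$ and $w$ of them. So all of $\bx$ is recovered.

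A block with coordinate set $C$ is examined at most $1+|T\cap C|$ times. The variables $|T\cap C|$ and $|C\setminus T|$ are independent binomials with means $O(1)$ and $O(N/K)$. Taking expectations in Lemma~\ref{lem_block} and summing over the $O(K)$ blocks gives the cost. \done

If sorting is replaced by direct span tests, this decoder finds the support with an expected $O(K(N/K)^w)$ {\em linear tests}, that is, questions of the form ``is $\langle\bc,\by\rangle=0$?'' Here $\bc$ may depend on the whole design and on earlier answers. For that number of linear tests, the constant $1+1/w$ cannot be lowered.

\begin{lemma}\label{lem_linear}
Fix $D\ge1$ and $0<\theta<1/w$, and let $N/K$ be sufficiently large. For any design with $M\le(1+\theta)K$, a decoder that selects the support using at most $Q=\lfloor DK(N/K)^w\rfloor$ linear tests recovers the random signal with probability less than $1/2$.
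\end{lemma}

\pf{Lemma~\ref{lem_linear}} Fix the design and the decoder's random choices, and let $V_T=\mathrm{span}(\ba_i:i\in T)$. Given $T$, a test is almost surely positive exactly when $\bc\perp V_T$. If $\dim V_T<K$, the values are almost surely not recovered. Otherwise, call a positive test {\em new} if its vector is outside the span of the earlier positive ones. There are at most $M-K\le\theta K$ new tests, and their positions determine all the answers. So at most $(eQ/(\theta K))^{\theta K}$ supports are recovered. Since $\theta w<1$, this is less than $\frac12(N/K)^K\le\frac12\binom NK$ for large $N/K$. \done

\section{Conclusion}

For independently sparsified Gaussian designs, a slightly higher density and a second scan reduce the number of measurements at fixed confidence from $1.551eK\log K$ to $(1+o(1))K\log K/\log\log K$, with no increase in the order of the decoding cost. This threshold is sharp for algebraic decoders that make subexponentially many tests of width $o(N)$. Designing the pattern brings the count to $(3/2+\epsilon)K$ in nearly linear time. It remains open whether some polynomial-time decoder outside the algebraic class can do better in model (\ref{eq_model}) when $N$ is a large power of $K$, and how much of the gain survives noise.

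\end{document}
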